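# Compounding Risk Capital Against Finite-Memory Partners

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that limits its worst-case loss to $\epsilon$ may have to build up to cooperation slowly. Roman, Dennis, Critch and Russell showed that in a two-action social dilemma, under a linear bound on reciprocity, the delay is at least of order $\log(1/\epsilon)$. We characterize the cost of safety in every finite repeated game with observed mixed strategies, against every partner with finite memory. Our bounds match up to constants that depend only on the memory. For multi-affine partners, the cost is bounded, logarithmic, an integer power of $1/\epsilon$, or linear in the horizon. In the logarithmic case with a unique safe strategy, we determine it to within an additive constant. For tit-for-tat, this replaces the earlier growth factor by a strictly smaller, optimal one.

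**Keywords:** Repeated Games; Social Dilemmas; Safety; Reciprocity; Bounded Memory

## 1 Introduction

An agent deployed among strangers must guard against opponents who exploit it, while still earning the rewards that a reciprocating partner offers. Roman et al. [1] describe this tension through *risk capital*. The agent starts with a tolerated loss $\epsilon$, stakes it on cooperation, and stakes any winnings again.

Their main result, Proposition 5 of [1], concerns a two-action dilemma in which the reward above the minimax value is at most $d$ times the previous probability of cooperating. It shows that an $\epsilon$-safe policy forfeits roughly $\log_{\Phi_C}(1/\epsilon)$ rounds of cooperation or more, where
$$C=\frac{d}{P-S},\qquad \Phi_C=\frac{1+\sqrt{1+4C}}{2},$$
and $P-S$ is the cost of cooperating with a defector. A matching policy is given when the reward bound holds with equality. That equality excludes tit-for-tat, and the result does not cover other games or other forms of reciprocity.

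We give matching bounds for all finite games and all finite-memory partners. Let $\gamma(K)$ be the best long-run gain per round using only strategies that risk at most $K$. Our main result is that the cost of $\epsilon$-safety is governed by the number of iterations of $K\mapsto K+\gamma(K)$ needed to get from $\epsilon$ to $1$. The partner need not even be continuous. This count can be logarithmic, but it can also be much smaller or much larger.

When capital does grow exponentially, the safe strategy is unique and the partner is smooth, we find the exact growth factor. It equals $\Phi_C$ in the equality case of [1]. For partners that obey the same reward bound but respond only to the past, it is at most $\sqrt C<\Phi_C$.

### 1.1 Literature Review

McCracken and Bowling [2] studied $\epsilon$-safe strategies for opponent modeling. Ganzfried and Sandholm [3] characterized safe play in repeated zero-sum games as risking only what has been won in expectation, and our Proposition 1 is a version of their argument. The closest work is [1], from which we take the problem and the idea of bounding each round's stake by earlier returns. We know of no later sharpening of its trade-off.

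Other work combines a worst-case guarantee with a second objective. Powers and Shoham [4] and Chakraborty and Stone [5] learn against bounded-memory opponents, with safety measured by average reward. Bruyère et al. [6] study worst-case and expected thresholds in graph games. Li et al. [7] trade risk against opportunity under untrusted type beliefs. Müller et al. [8] combine constant risk with low regret against fixed strategies. These results do not give the cost of a vanishing total risk against a partner that reacts to the agent.

In economics, Watson [9] shows how relationships start small in equilibrium. Cantor and Lippman [10] relate the growth of an investor who cannot borrow to internal rates of return, and our equation for the growth factor is of that kind. We also use three standard tools: the cycle lemma, maximum cycle means [11], and the Snell envelope.

### 1.2 Paper Outline

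Section 2 sets up the model. Section 3 describes what safety permits, and Section 4 what a partner pays. Section 5 proves the general trade-off and the classification. Section 6 finds the exact growth factor and applies it to matrix dilemmas. Section 7 examines what the agent needs to know and observe.

## 2 Mathematical Preliminaries

The agent has a finite action set $A$, and the other players have a finite joint action set $B$. The agent's payoff $u:A\times B\to[0,1]$ is extended bilinearly to $X=\Delta(A)$ and $Y=\Delta(B)$. The *minimax value* is $v=\max_x\min_y u(x,y)$. The *exposure* of a strategy $x$ is
$$\ell(x)=v-\min_y u(x,y)\in[0,1].$$
Write $X_K=\{x:\ell(x)\le K\}$, and fix a safe strategy $z\in X_0$.

There are $N$ rounds, $t=0,\dots,N-1$. Each opens with an independent public random signal. The two sides then choose $x_t\in X$ and $y_t\in Y$, and both mixed strategies are revealed. This matches the argument of [1], which credits the agent with its expected reward in every round.

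A *policy* chooses $x_t$ as a Borel function of the public history. An *opponent* chooses $y_t$ as a Borel function of the public history and of $x_t$. Dependence on $x_t$ adds no power against a known policy, and it allows for the policy-conditioned beliefs of [1]. The *surplus* in round $t$ is
$$w_t=u(x_t,y_t)-v\in[-\ell(x_t),1].$$
A policy is *$\epsilon$-safe* if $E\sum_{t<N}w_t\ge-\epsilon$ against every opponent. Throughout, $\epsilon>0$.

A *partner of memory $m\ge1$* is an opponent of the form
$$y_t=f(x_t,x_{t-1},\dots,x_{t-m}),\qquad x_t:=z\ \text{ for } t<0.$$
It therefore starts as though the agent had always played safely. Its surplus is a function $w_t=w(x_t,\dots,x_{t-m})$.

Let $V^C(\pi)$ be the expected total reward of a policy $\pi$ against the partner, and let $\overline V^C=\sup_\pi V^C(\pi)$. The *loss* of $\pi$ is $\overline V^C-V^C(\pi)$, and the cost of safety is
$$\mathrm{Reg}(\epsilon,N)=\inf_{\pi\ \epsilon\text{-safe}}\big(\overline V^C-V^C(\pi)\big).$$
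Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the game and the partner, but never on $\epsilon$ or $N$.

## 3 Safe Policies

The agent's *capital* at the start of round $t$ is $\epsilon+\sum_{s<t}w_s$. A strategy is *affordable* if its exposure is at most the current capital. Playing affordable strategies ensures safety, and a converse holds in expectation.

**Proposition 1.**

(a) *A policy that follows a prescribed strategy when it is affordable, and plays $z$ otherwise, keeps its capital nonnegative on every path. It is therefore $\epsilon$-safe.*

(b) *Let an $\epsilon$-safe policy face any opponent, and let $\sigma\le N$ be a stopping time for the public signals. Then*
$$E[\ell(x_\sigma);\,\sigma<N]\le\epsilon+E\sum_{t<\sigma}w_t .$$

*Proof.* Part (a) follows by induction from $w_t\ge-\ell(x_t)$.

For (b), consider a second opponent that imitates the first before round $\sigma$ and minimizes $u(x_t,\cdot)$ from then on. The surplus is $-\ell(x_\sigma)$ in round $\sigma$ and at most $0$ afterwards. Safety against this opponent gives the inequality. ∎

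## 4 Returns on Risk Capital

We next measure what a given exposure can earn. A *cycle* is a periodic two-sided sequence of strategies, and its *mean* is the average of $w$ over one period. Define
$$\gamma(K)=\sup\{\text{mean of a cycle with all entries in }X_K\},\qquad g=\gamma(1).$$
The function $\gamma$ is nondecreasing, takes values in $[0,1]$, and equals $g$ for $K\ge1$. It controls finite stretches of play from both sides.

**Proposition 2.** *Fix a partner of memory $m$.*

(a) *Let $s\le t$. If $x_{s-m},\dots,x_{t-1}\in X_K$ and $x_{s-m},\dots,x_{s-1}\in X_{K'}$, then*
$$\sum_{i=s}^{t-1}w_i\le(t-s+m)\gamma(K)+mK'.$$

(b) *A cycle in $X_K$ with mean $\mu\ge0$ has a starting position with the following property. After any history and for every $n$, the first $n$ rounds of the cycle earn at least $\max\{n-m,0\}\mu-mK$.*

*Proof.* For (a), repeat the block $x_{s-m},\dots,x_{t-1}$ periodically. One period earns at most $(t-s+m)\gamma(K)$. Its first $m$ positions earn at least $-K'$ each, and the remaining positions earn $w_s,\dots,w_{t-1}$.

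For (b), subtract $\mu$ from each surplus along the cycle. The partial sums are then periodic, and all sums taken forward from a position where they are minimal are nonnegative. Start $m$ positions earlier. The first $m$ rounds lose at most $K$ each, and after them the partner remembers only entries of the cycle. ∎

Taking $K=1$ in both parts, and $K'=0$ in (a), gives
$$Ng-2m\le\overline V^C-Nv\le(N+m)g\le Ng+m.\tag{1}$$
If $g=0$, then always playing $z$ is optimal and safety costs nothing. From now on we assume $g>0$.

## 5 The Trade-Off for General Games and Partners

Imagine that capital $K$ earned exactly $\gamma(K)$ in every round. Starting from $\kappa_0=\epsilon$, it would follow $\kappa_{i+1}=\kappa_i+\gamma(\kappa_i)$. Define the *build-up time*
$$\tau(\epsilon)=\min\{i:\kappa_i\ge1\}\in\{0,1,\dots,\infty\},$$
which is nonincreasing in $\epsilon$.

Real play differs from this picture. Returns arrive late, short bursts can beat the long-run rate, and a randomized policy can concentrate its risk on a few histories. Our main result shows that these effects change only constants.

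**Proposition 3.** *For every finite game, every partner of memory $m$, and all $\epsilon$ and $N$,*
$$\frac{g}{816\,m^2}\min\{N,\tau(8\epsilon)\}-6m\;\le\;\mathrm{Reg}(\epsilon,N)\;\le\;g\min\Big\{N,\,18m\,\tau\Big(\frac{\epsilon}{4m}\Big)\Big\}+4m .$$

*Proof.* **Upper bound.** By (1), always playing $z$ loses at most $gN+m$. We may therefore assume $18m\,\tau(\epsilon/4m)<N$, and we use the following schedule.

> **Algorithm 1: Staged reinvestment**
>
> Set $M=m+1$, $\kappa_0=\epsilon/(2M)$, $\kappa_{i+1}=\kappa_i+\gamma(\kappa_i)$, and $i=0$.
>
> While $2\kappa_i<1$:
> 1. Let $i'$ be the first index with $\kappa_{i'}\ge2\kappa_i$.
> 2. For $m+8M(i'-i)$ rounds, play a cycle in $X_{2\kappa_i}$ with mean at least $\gamma(2\kappa_i)/2$.
> 3. Set $i\leftarrow i'$.
>
> Then play a cycle in $X$ with mean at least $\max\{g-1/N,0\}$.
>
> Start each cycle as in Proposition 2(b). Play $z$ whenever the prescribed strategy is unaffordable.

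This policy is $\epsilon$-safe by Proposition 1(a). We claim that against the partner, the stage with index $i$ starts with capital at least $2M\kappa_i$. This is true for $i=0$.

If it is true for $i$, then by Proposition 2(b) the capital stays at least $2M\kappa_i-2m\kappa_i=2\kappa_i$ during the stage. Every prescribed strategy is therefore affordable. The choice of $i'$ gives
$$(i'-i)\gamma(2\kappa_i)\ge\kappa_{i'}-\kappa_i\ge\kappa_{i'}/2 .$$
So the stage ends with capital at least $4M(i'-i)\gamma(2\kappa_i)\ge2M\kappa_{i'}$, which proves the claim.

Each stage has $i'\le\tau(\kappa_0)$, because $2\kappa_i<1$. Hence the stages take $n\le9M\tau(\kappa_0)\le18m\,\tau(\epsilon/4m)$ rounds in total. They end with capital at least $M$, so the final cycle is always affordable.

Stages occur only if $\epsilon<M$, so their total surplus is nonnegative. The final cycle earns at least $(N-n)g-2m-1$. By (1), the loss is at most $gn+4m$.

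**Lower bound.** Fix an $\epsilon$-safe policy. Put $Q=16m$ and define exposure levels
$$K_{-1}=0,\qquad K_0=8\epsilon,\qquad K_{j+1}=Q(K_j+\gamma_j),\qquad\text{where }\gamma_j=\gamma(K_j).$$
If $\gamma_0>g/2$, then $\tau(8\epsilon)\le2/g+1$ and the claimed bound is negative. Otherwise, let $J$ be the last index with $\gamma_J\le g/2$.

For $0\le j\le J$, let $\sigma_j$ be the first round with $\ell(x_t)>K_j$, or $N$ if there is none. Put $\sigma_{-1}=0$ and $n_j=\sigma_j-\sigma_{j-1}$. Applying Proposition 2(a) before and after $\sigma_J$ gives
$$\sum_{t<N}w_t\le(\sigma_J+m)\frac g2+(N-\sigma_J+m)g+m .$$
By (1), the loss is at least $\frac g2E\sigma_J-5m$. It therefore suffices to prove
$$gE\sigma_J\ge\frac{g}{408m^2}\min\{N,\tau(8\epsilon)\}-1.\tag{2}$$
This is immediate if $\Pr(\sigma_J=N)\ge1/2$. So assume $\Pr(\sigma_j<N)\ge1/2$ for all $j\le J$.

By Proposition 2(a), the rounds $\sigma_{i-1}\le t<\sigma_i$ earn at most $(m+1)n_i\gamma_i+mK_{i-1}$. This also holds when $n_i=0$. We have $m\sum_{i\le j}K_{i-1}\le2mK_{j-1}\le K_j/8$ and $\epsilon\le K_j/8$. With $G_j=\sum_{i\le j}\gamma_iEn_i$, Proposition 1(b) gives
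$$E[\ell(x_{\sigma_j});\,\sigma_j<N]\le K_j/4+(m+1)G_j.\tag{3}$$
We use (3) in two ways.

First, reaching a level takes time. The left side of (3) is at least $K_j/2$, so $G_j\ge K_j/(4(m+1))$. In particular, $\gamma_0>0$. Put $\Delta_j=1/\gamma_j-1/\gamma_{j+1}\ge0$ for $j<J$, and $\Delta_J=1/\gamma_J$. Summing by parts twice,
$$E\sigma_J=\sum_{j=0}^JG_j\Delta_j\ge\frac1{4(m+1)}\sum_{j=0}^J\frac{K_j-K_{j-1}}{\gamma_j}\ge\frac1{8(m+1)}\sum_{j=0}^J\frac{K_j}{\gamma_j}.\tag{4}$$

Second, levels cannot often be skipped. For $j<J$, the event $\{\sigma_j<N,\ n_{j+1}=0\}$ has probability at least $\frac12-En_{j+1}$, and on it $\ell(x_{\sigma_j})>K_{j+1}$. Divide (3) by $K_{j+1}$ and use $\gamma_i\le Q^{-(j+1-i)}K_{j+1}$ for $i\le j$. This gives
$$\frac14\le En_{j+1}+(m+1)\sum_{i\le j}Q^{-(j+1-i)}En_i .$$
Summing over $j<J$, we obtain
$$\frac J4\le\Big(1+\frac{m+1}{Q-1}\Big)E\sigma_J\le2E\sigma_J.\tag{5}$$

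Finally, consider the iteration that defines $\tau(8\epsilon)$. Once it reaches $K_j$, it reaches $K_{j+1}$ within
$$\lceil(K_{j+1}-K_j)/\gamma_j\rceil\le17m\,(1+K_j/\gamma_j)$$
further steps. From $K_{J+1}$, it needs at most $2/g+1$ more. By (4) and (5),
$$\tau(8\epsilon)\le17m\,(1+24m\,E\sigma_J)+2/g+1\le408m^2E\sigma_J+20m/g .$$
This proves (2). ∎

The trade-off can now be read from $\gamma$ near zero. If $\gamma$ vanishes near zero, then $\tau(\epsilon)=\infty$ for small $\epsilon$. If $\gamma(K)=\Theta(K^r)$, then as $\epsilon\to0$,
$$\tau(\epsilon)=\begin{cases}\Theta(1)&r=0,\\ \Theta(\log\log(1/\epsilon))&0<r<1,\\ \Theta(\log(1/\epsilon))&r=1,\\ \Theta(\epsilon^{1-r})&r>1.\end{cases}\tag{6}$$
For $0<r<1$, each step multiplies $\log(1/\kappa_i)$ by $r$, up to a bounded error. For $r=0$, $r=1$ and $r>1$ respectively, each step changes $\kappa_i$, $\log\kappa_i$ or $\kappa_i^{1-r}$ by an amount between two positive constants.

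For the usual reciprocal strategies, only a discrete list of rates is possible. Call a partner *multi-affine* if $w$ is affine in each argument separately. This includes every *reactive* partner
$$y_t=\sum_{a_1,\dots,a_m}x_{t-1}(a_1)\cdots x_{t-m}(a_m)\,q(a_1,\dots,a_m),\qquad q:A^m\to Y.$$
Such a partner plays the expected response of a rule that depends on the agent's last $m$ actions.

**Proposition 4.** *For a multi-affine partner, $\gamma$ agrees on some interval $(0,K_*]$ with a polynomial of degree at most $m+1$. Let $r$ be its order of vanishing at $0$, with $r=\infty$ for the zero polynomial. For all small $\epsilon$ and all $N$,*
$$\mathrm{Reg}(\epsilon,N)=O(1)+\begin{cases}0&r=0,\\ \Theta(\min\{N,\log(1/\epsilon)\})&r=1,\\ \Theta(\min\{N,\epsilon^{1-r}\})&2\le r\le m+1,\\ \Theta(N)&r=\infty.\end{cases}$$

*Proof.* The polytope $X_K$ is cut out of the simplex by the inequalities $u(x,b)\ge v-K$. Each vertex solves a nonsingular subsystem whose matrix does not depend on $K$. It is therefore the value of one of finitely many affine maps $\xi_i(K)$.

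The set of $K$ for which $\xi_i(K)\in X_K$ is an interval. Hence the same indices $i$ are feasible for all small $K>0$, and $X_K$ is the convex hull of the corresponding points.

Given a cycle in $X_K$, repeat its period until the period exceeds $m$. No entry then occurs twice in one argument list of $w$, so the mean is affine in each entry. We can replace the entries one at a time by feasible points $\xi_i(K)$ without lowering the mean.

The resulting cycle is a closed walk in the finite graph whose nodes are $m$-tuples of feasible indices and whose edges are $(m+1)$-tuples. The edge weights $w(\xi_{i_0}(K),\dots,\xi_{i_m}(K))$ are polynomials of degree at most $m+1$. A closed walk decomposes into simple cycles, so $\gamma(K)$ is the maximum of finitely many such polynomials. One of them is largest for all small $K$. The rates follow from Proposition 3 and (6). ∎

The same argument shows that, for multi-affine partners, the supremum defining $\gamma(K)$ is attained for every $K$.

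## 6 The Exact Rate of Compounding

We now sharpen the logarithmic case. In this section, $z$ is the only safe strategy. The available directions of investment form the polyhedron
$$H=\Big\{h\in\mathbb R^A:\ \sum_ah(a)=0,\ \ h(a)\ge0\text{ if }z(a)=0,\ \ u(h,b)\ge-1\text{ if }u(z,b)=v\Big\}.$$
It is bounded, since a small step from $z$ along a recession direction would give another safe strategy. We have $x-z\in\ell(x)H$ for every $x\in X$. Also, $X_K=z+KH$ for small $K$, because the omitted constraints are slack at $z$.

Let $\rho_0,\dots,\rho_m$ be linear functions, with $\rho_k\ge0$ on $H$ for $k\ge1$. We think of $\rho_k(h)$ as the return on $h$ after $k$ rounds. The best present value of an investment is
$$F(\lambda)=\max_{h\in H}\sum_{k=0}^m\lambda^{-k}\rho_k(h).$$
This function is continuous and nonincreasing for $\lambda\ge1$. So if $F(1)>0$, there is a unique *growth factor* $\lambda>1$ satisfying
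$$\lambda-1=F(\lambda).\tag{7}$$
We first show that no safe policy can raise its exposure faster than this. Only an upper bound on the surplus is needed.

**Proposition 5.** *Let $F(1)>0$ and $L>0$. Suppose an opponent, of any memory, always satisfies*
$$w_t\le\sum_{k=0}^mb_k(x_{t-k}),\qquad b_k(x):=\rho_k(x-z)+L\ell(x)^2,$$
*where $x_t=z$ for $t<0$. Put $\Lambda=(m+1)L/(\lambda^2-\lambda)$. Against this opponent, every $\epsilon$-safe policy has*
$$E\,\ell(x_t)\le(1+\Lambda)\,\epsilon\lambda^t.$$

*Proof.* Write $E_t$ for expectation given the signals through round $t$. Define
$$Z_N=0,\qquad Z_t=\max\{\ell(x_t),\ E_tZ_{t+1}-w_t\}.$$
Let $\sigma$ be the first round in which $Z_t=\ell(x_t)$, or $N$ if there is none. The process $Z_t-\sum_{s<t}w_s$, stopped at $\sigma$, is a martingale. Proposition 1(b) then gives $EZ_0\le\epsilon$.

The present value of returns that have not yet arrived is
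$$U_t=\sum_{k=1}^m\sum_{j=1}^k\lambda^{j-k-1}b_k(x_{t-j})\ge0 .$$
We have $U_0=0$, and shifting the index $j$ shows that
$$U_{t+1}=\lambda U_t+\sum_{k=1}^m\big(\lambda^{-k}b_k(x_t)-b_k(x_{t-k})\big).$$
Put $W_t=Z_t+U_t$. Use $E_tZ_{t+1}\le Z_t+w_t$, then (7), and then $\ell(x_t)\le Z_t$:
$$\begin{aligned}E_tW_{t+1}&\le Z_t+\lambda U_t+\sum_{k=0}^m\lambda^{-k}b_k(x_t)\\&\le Z_t+\lambda U_t+(\lambda-1)\ell(x_t)+(m+1)L\ell(x_t)^2\\&\le\lambda W_t+(m+1)LW_t^2 .\end{aligned}$$

To absorb the quadratic term, use the increasing concave function $\phi(W)=W/(1+\Lambda W)$. Clearing denominators shows that, for $W>0$, the inequality
$$\phi\big(\lambda W+(m+1)LW^2\big)\le\lambda\phi(W)$$
is equivalent to $(m+1)L\le(\lambda-1)\Lambda\big(\lambda+(m+1)LW\big)$. This holds by the choice of $\Lambda$.

Jensen's inequality now gives $E\phi(W_t)\le\lambda^tE\phi(W_0)\le\epsilon\lambda^t$. Finally, $\ell(x_t)\le\min\{W_t,1\}\le(1+\Lambda)\phi(W_t)$. ∎

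Call a partner *smooth* if there are linear functions $\rho_k$ and a constant $L>0$ such that
$$\Big|w(x_0,\dots,x_m)-\sum_{k=0}^m\rho_k(x_k-z)\Big|\le L\sum_{k=0}^m\ell(x_k)^2.\tag{8}$$
Since $\|x-z\|=O(\ell(x))$, this holds whenever $w$ is twice continuously differentiable and $w(z,\dots,z)=0$. If instead $w(z,\dots,z)>0$, the cost of safety is bounded by Proposition 3.

For a smooth partner, the sign condition on $\rho_k$ is automatic. Fix $k\ge1$ and $h\in H$, and place $z+Kh$ in position $k$ and $z$ elsewhere. Then $w\ge-\ell(z)=0$, and letting $K\to0$ in (8) gives $\rho_k(h)\ge0$.

**Proposition 6.** *For a smooth partner, $\gamma(K)=F(1)K+O(K^2)$ as $K\to0$. If $F(1)>0$, then uniformly in $N$ and $\epsilon\in(0,1]$,*
$$\mathrm{Reg}(\epsilon,N)=g\min\{N,\log_\lambda(1/\epsilon)\}+O(1).$$

*Proof.* Summing (8) over a period bounds the mean of any cycle in $X_K$ by $F(1)K+O(K^2)$. A constant cycle $z+Kh$ attains this bound.

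For the lower bound on the loss, put $n=\min\{N,\lfloor\log_\lambda(1/\epsilon)\rfloor\}$. By (8), $w_t\le O(1)\sum_k\ell(x_{t-k})$. Proposition 5 then bounds the expected surplus of the first $n$ rounds by $O(\epsilon\lambda^n)=O(1)$. The remaining rounds earn at most $(N-n)g+2m$, by Proposition 2(a). By (1), the loss is at least $gn-O(1)$.

For the upper bound, let $h$ attain $F(\lambda)$. Fix a positive $\delta\le1/(2\Lambda)$ such that $X_K=z+KH$ for $K\le\delta$. Set
$$s_t=\frac{\epsilon\lambda^{t-m}}{m+1},\qquad\theta_t=s_t-\Lambda s_t^2.$$
If $s_0>\delta$, then $\epsilon$ is bounded below and Proposition 3 suffices. Otherwise, let $n$ be the last index with $s_n\le\delta$, so that $n=\log_\lambda(1/\epsilon)+O(1)$. For $t\le n$, we have $s_t/2\le\theta_t\le s_t$.

Prescribe $x_t=z+\theta_th$ for $t<n$, playing $z$ if this is unaffordable. We claim that against the partner, the capital in round $t\le n$ is at least $\theta_t$. Since $\ell(x_t)\le\theta_t$, the prescription is then always affordable.

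For $t\le m$, each earlier round loses at most $\epsilon/(m+1)$, so the capital is at least $\epsilon/(m+1)\ge\theta_t$. For $m\le t<n$, note that
$$\sum_k\lambda^{-2k}\rho_k(h)\le\sum_k\lambda^{-k}\rho_k(h)=\lambda-1.$$
Together with (8), this gives
$$w_t\ge(\lambda-1)(s_t-\Lambda s_t^2)-(m+1)Ls_t^2=(\lambda-1)s_t-\Lambda(\lambda^2-1)s_t^2=\theta_{t+1}-\theta_t.$$
The claim follows by induction.

In round $n$ the capital is at least $\delta/(2\lambda)$. Now run Algorithm 1 with this number in place of $\epsilon$. Its analysis holds after any history, and its stages take $O(1)$ rounds because $\gamma(K)>0$ for all $K>0$.

The cumulative surplus never falls below $-\epsilon$, and the final cycle earns $g$ per round up to a bounded total error. The loss is therefore at most $g\min\{N,n\}+O(1)$. ∎

### 6.1 Matrix Social Dilemmas

Let $R$, $P$, $T$ and $S$ be the payoffs for mutual cooperation, mutual defection, exploiting and being exploited. Assume $T>P>S$, $R>P$ and $2R>T+S$. Write $\alpha_t$ and $\beta_t$ for the cooperation probabilities of the agent and the opponent, with $\alpha_t=0$ for $t<0$.

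Put $c=P-S$ and $e=R-T-S+P$. Defection is the unique safe strategy, $v=P$, and
$$\ell(x_t)=c\alpha_t,\qquad w_t=(T-P+e\alpha_t)\beta_t-c\alpha_t .$$
The set $H$ corresponds to increases of $\alpha$ in $[0,1/c]$.

In the equality case of [1], $w_t=d\alpha_{t-1}$. Then $F(\lambda)=C/\lambda$ with $C=d/c$, and (7) becomes $\lambda^2=\lambda+C$. Proposition 6 thus recovers the factor $\Phi_C$. However, this partner must adjust $\beta_t$ to refund the cost of the agent's current move. Without that refund, growth is slower.

**Proposition 7.**

(a) *Suppose an opponent, of any memory, chooses $\beta_t$ without using $\alpha_t$, and satisfies $w_t\le d\alpha_{t-1}$ whatever the agent plays. If $C=d/c>1$, then every $\epsilon$-safe policy has $E\alpha_t=O(\epsilon\,C^{t/2})$.*

(b) *Against tit-for-tat, $\beta_t=\alpha_{t-1}$, for all small $\epsilon$ and all $N$,*
$$\mathrm{Reg}(\epsilon,N)=O(1)+\begin{cases}(R-P)\min\Big\{N,\ \dfrac{2\log(1/\epsilon)}{\log\frac{T-P}{P-S}}\Big\}&T+S>2P,\\[2mm] \Theta(\min\{N,1/\epsilon\})&T+S=2P,\\ \Theta(N)&T+S<2P.\end{cases}$$

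*Proof.* For (a), taking $\alpha_t=0$ shows that $(T-P)\beta_t\le d\alpha_{t-1}$. Hence
$$w_t\le d\alpha_{t-1}-c\alpha_t+O(\alpha_t^2+\alpha_{t-1}^2).$$
Proposition 5 applies with $F(\lambda)=\max\{0,C/\lambda-1\}$, and (7) gives $\lambda=\sqrt C$.

For (b), put $\bar\alpha=\min\{K/c,1\}$. As in Proposition 4, we need only consider the cycles $(0)$, $(\bar\alpha)$ and $(0,\bar\alpha)$. So
$$\gamma(K)=\max\big\{0,\ (T+S-2P)\bar\alpha+e\bar\alpha^2,\ (T+S-2P)\bar\alpha/2\big\},$$
and $g=R-P$.

If $T+S>2P$, Proposition 6 applies with $\lambda=\sqrt{(T-P)/(P-S)}$. If $T+S=2P$, then $e=R-P>0$ and $r=2$. If $T+S<2P$, then $\gamma$ vanishes near zero. Proposition 4 gives these last two cases. ∎

Since $\Phi_C>\sqrt C+\frac12$, part (a) strictly improves the growth bound of [1] for these opponents. In both example games of [1], the best constant available there for tit-for-tat is $\Phi_3\approx2.30$. The true factors are $\sqrt3$ in their Prisoner's Dilemma and $\sqrt2$ in their Stag Hunt. Asymptotically, the number of lost rounds is about $1.5$ and $2.4$ times the earlier lower bound.

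All the rates in (6) occur in their Prisoner's Dilemma, $(R,S,T,P)=(\frac34,0,1,\frac14)$, where $w_t=\frac34\beta_t-\frac14\alpha_t$. Table 1 lists examples. In the first three rows, the terms $\frac14(\alpha_{t-1}-\alpha_t)$ cancel around any cycle. In the last two, the mean is nonpositive once all $\alpha_t$ are small.

**Table 1: Partners in one Prisoner's Dilemma, with the cost of safety for small $\epsilon$ and large $N$.**

| Partner $\beta_t$ | $\gamma(K)$ for small $K$ | Order of the cost |
|---|---|---|
| $\frac13\alpha_{t-1}+\frac23$ | $\frac12$ | at most constant |
| $\frac13\alpha_{t-1}+\frac23\alpha_{t-1}^r$, real $r>0$ | $\frac12(4K)^r$ | as in (6) |
| $\frac13\alpha_{t-1}+\frac23\alpha_{t-1}\cdots\alpha_{t-r}$, integer $r\ge2$ | $\frac12(4K)^r$ | $\epsilon^{1-r}$ |
| $\alpha_{t-1}\alpha_{t-2}$ | $0$ | $N$ |
| $1$ if $\alpha_{t-1}=1$, else $0$ | $0$ | $N$ |

The last three partners satisfy the reward bound of [1] with $d=\frac34$. That bound alone therefore does not ensure exponential returns.

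## 7 Playing With Less Information

So far, the agent has known the partner and has seen its mixed strategy. For reactive partners, the first assumption can be dropped. The second cannot.

### 7.1 Unknown Partners

A reactive partner can be identified with very small stakes.

**Proposition 8.** *For each game, each $m$ and each $\epsilon\in(0,1]$, there is a single $\epsilon$-safe policy that achieves the upper bounds of Propositions 4 and 6 against every reactive partner of memory $m$ to which they apply. The policy depends on neither the partner nor $N$.*

*Proof.* Put $n=|A|^m+m$ and $\eta=\epsilon/(2n)$. The strategies $p_a=(1-\eta)z+\eta\,\mathbf 1_a$, for $a\in A$, form an affine basis for $X$. By convexity of $\ell$, each has exposure at most $\eta$.

Play a de Bruijn sequence over these strategies, which contains every word of length $m$, and then play $z$ once. This takes $n$ rounds and leaves capital at least $\epsilon/2$. It reveals the partner's response to every $m$-tuple of basis points, and these responses determine $q$. If no reactive partner fits the observations, play $z$ from then on.

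Otherwise, run the schedule for $q$ with capital $\epsilon/2$. Use the schedule of Proposition 6 when it applies, and Algorithm 1 otherwise, playing $z$ if the build-up time is infinite. Both analyses hold after any history. Optimal cycles can be chosen from finite lists, so the choices are measurable and do not depend on $N$.

Safety follows from Proposition 1(a). Probing adds $O(1)$ to the loss, and halving $\epsilon$ leaves the stated bounds unchanged. If the game ends before the final cycle begins, the loss is at most $gN+m+\epsilon$, which is also within those bounds. ∎

### 7.2 Sampled Actions

Now suppose the agent sees only an action drawn from $y_t$. A small amount of reciprocity then usually looks like none, and compounding fails.

**Proposition 9.** *In a dilemma of Section 6.1 with sampled observations and $\epsilon\le c$, every $\epsilon$-safe policy loses at least $(1-\epsilon/c)(R-P)N-4$ against tit-for-tat.*

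*Proof.* Let $\alpha_t^0$ be the policy's cooperation probabilities against a permanent defector. Safety gives $\sum_tE\alpha_t^0\le\epsilon/c$.

Against tit-for-tat, let $\sigma$ be the first round in which the drawn action is cooperation, or $N$ if there is none. We have $\alpha_t=\alpha_t^0$ for $t\le\sigma$. Hence $\Pr(\sigma=t)\le E\alpha_{t-1}^0$ for $t<N$, and $\Pr(\sigma<N)\le\epsilon/c$.

In rounds $t\le\sigma$, replace $y_t$ by the drawn action, which does not change the expected surplus. Rounds before $\sigma$ then contribute at most $0$, and round $\sigma$ contributes at most $1$. Later rounds contribute at most $Ng+1$, by Proposition 2(a). The expected surplus is thus at most $(\epsilon/c)(Ng+2)$.

The lower bound in (1) uses a fixed cycle, so it still holds. With $g=R-P$, the claim follows. ∎

## 8 Conclusion

Against a finite-memory partner, the cost of safety is governed by the build-up time of the return function $\gamma$. This gives matching bounds in every finite game, and exactly four regimes for multi-affine partners. The logarithmic law of Roman et al. is the case in which returns are proportional to exposure. With a unique safe strategy and a smooth partner, equation (7) then determines the cost to within an additive constant.

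Some questions remain open. We do not obtain the leading constant in the power-law regimes, or when there are several safe strategies. Our upper bounds need finite memory, so they do not cover a partner that keeps its own capital account. They also need observed mixed strategies, and Proposition 9 shows that one sampled action per round is not enough. It would be useful to know how precise observations must be for risk capital to compound.
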